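# Diffusion Training Learns the Data Manifold to the Minimax Limit, and Then Memorizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained for long enough reproduces its training set, but earlier in training it generates new samples. We determine when this change occurs and what has been learned by then. The data are $N$ points from an arbitrary bounded density on an unknown $k$-dimensional $C^\beta$ manifold. The model is a kernel predictor at each noise level, trained by stochastic gradient descent on the usual noise-prediction loss and sampled by DDPM. For a Sobolev kernel of order $\nu$, we prove that there is a single critical training time $N^{1+2\nu/k}$, sharp up to logarithmic factors. Before it, the model does not copy, and its output approaches a fresh sample at a polynomial rate in the training time. By the end of this phase the error is $\tilde O(N^{-\beta/k})$ for every $1<\beta\le k/2+\nu$, and no generator has a better exponent. After it, the output is a near-copy of a uniformly chosen training point. The results hold for two-layer ReLU networks of polynomial width, whose critical time is $N^{1+1/k}$.

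## 1 Introduction

In experiments, diffusion models produce good samples well before they produce copies, and the delay grows with the size of the training set (Bonnaire et al., 2025; Favero et al., 2025). Shen, Hsieh and He (2026) proposed a geometric explanation. A smooth support is easier to estimate than a density, so a roughly fitted score can already place samples near the support and between the training points.

Their theorem concerns scores built from solutions of the eikonal equation, anchored at the data and supplied with estimated tangent spaces. The evidence that training finds such a score is experimental, and the analysis of an explicit parametric model is the first of their open problems. This leaves the following question.

> *Does **ordinary gradient training** find the manifold before it memorizes, and **how accurately** does it know the manifold when memorization starts?*

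We answer both parts in the kernel regime, for a procedure that is given neither the manifold nor its dimension.

**A coupling criterion.** Let $\hat X$ be a generated point. We say that the model *generalizes at resolution $\varepsilon$* if $\hat X$ can be coupled with a fresh data point, independent of training, so that the two are within $\varepsilon$ with probability tending to one. This requires both closeness to the manifold and the correct distribution along it. The model *memorizes* if the same holds for a uniformly chosen training point, at a resolution much finer than the sample spacing $N^{-1/k}$.

**Theorem 1 (Main; informal).** *Train one noise predictor per noise level by SGD for time $\tau$ (step size times number of steps), using a kernel of order $\nu$. Put $r=k/2+\nu$ and $\tau_\star=N^{2r/k}$, and let $1<\beta\le r$. Up to logarithmic factors:*

1. *If $1\ll\tau\ll\tau_\star$, the model generalizes at resolution $\tau^{-\beta/(2r)}$, and the probability that it copies a training point tends to zero. When $\beta=r$, the distance from its output to the manifold is exactly of order $\tau^{-1/2}$.*
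2. *At the end of this window the resolution is $N^{-\beta/k}$, which is minimax optimal.*
3. *If $\tau\gg\tau_\star$, the model memorizes.*

The critical time does not depend on $\beta$ or on the density. Stopping just before memorization is therefore optimal for every smoothness $\beta\le r$ at once.

**Intuition and technical highlights.** After time $\tau$, SGD has norm at most about $\sqrt\tau$ and competes with every predictor of slightly smaller norm. Near a $k$-dimensional set, functions of this norm resolve features of length $\ell=\tau^{-1/(2r)}$. The critical time is the time at which $\ell=N^{-1/k}$. Three observations turn this into a proof.

1. **Noise adds no capacity.** For a fixed noise vector, the loss evaluates the predictor on a translate of the manifold, and Sobolev norms are translation invariant. While $\ell\gg N^{-1/k}$, there is therefore no overfitting at *any* noise level. This includes levels at which the noisy empirical law and the noisy population law are almost mutually singular.
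2. **Geometry is cheap.** At small noise $\sigma$, a nearly optimal predictor is the displacement from the manifold divided by $\sigma$. Approximating it takes norm about $\ell^{\beta-r}/\sigma$, which is below $\sqrt\tau$ when $\sigma\gg\ell^\beta$.
3. **Copying costs information.** Near the manifold, the trained model can be described by about $\ell^{-k}$ bits. That is too few to steer a well-spread output onto the training points.

**Our approach.** We first reduce training and sampling to an approximation problem (Theorem 3). We solve that problem for the population law and for the empirical law (Theorem 4). We then analyze directly the finest noise levels, where the learned score is inaccurate (Theorem 5).

### Literature Review

**Manifold estimation and diffusion theory.** The minimax Hausdorff rate for $C^\beta$ manifolds is $N^{-\beta/k}$ up to logarithms (Aamari and Levrard, 2019). Statistical guarantees for diffusion models on manifolds mostly concern risk minimizers over tailored network classes (Tang and Yang, 2024; Azangulov et al., 2024). Support recovery from inaccurate or smoothed scores is studied by Li et al. (2025), Farghly et al. (2025) and Alieva et al. (2026). Chen and Slepčev (2026) avoid memorization by learning the projection onto the support.

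Our starting point is Shen et al. (2026). Within their score class they obtain normal accuracy $\tilde O(N^{-\beta/(2k)})$ and coverage radius $\tilde O(N^{-\beta/(4k)})$. We obtain $\tilde O(N^{-\beta/k})$ in both directions for a trained model, and we locate the onset of memorization. In one respect their guarantee is stronger: they approach their surrogate law at a near-parametric rate, while our exceptional probability is only $o(1)$.

**Training dynamics and memorization.** Bonnaire et al. (2025) derive two time scales in a random-feature model. Urfin et al. (2026) trace them to the spectrum of the tangent kernel at a fixed noise level. Both work in high-dimensional limits. Latourelle-Vigeant et al. (2026) use one kernel model per noise level, as we do, with sample size proportional to the dimension. In that regime the generalizing model produces an asymptotically Gaussian law, and they name low-dimensional data as a possible way past this barrier.

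Han et al. (2024) bound the score error of early-stopped wide networks. Huang et al. (2026) allow feature learning on manifolds, in a two-stage method whose geometric stage uses the population loss. To our knowledge, no earlier work gives matching bounds on the memorization time for a general manifold, or shows that minimax geometric accuracy is reached at that time.

**Techniques.** We use standard ideas from kernel SGD (Ying and Pontil, 2008), lazy training (Jacot et al., 2018; Du et al., 2019), piecewise polynomial approximation (Birman and Solomjak, 1967) and Whitney extension (Stein, 1970). Adaptation of kernel methods to intrinsic dimension is known in regression (Hamm and Steinwart, 2021). Our sampler bound combines the variational bound of Ho et al. (2020) with the I-MMSE identity of Guo et al. (2005), in the spirit of Reeves and Pfister (2025).

## 2 Preliminaries and problem setup

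**Function spaces.** The space $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the highest of which are Hölder with exponent $\beta-\lceil\beta\rceil+1$. We write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(\mathbb R^D)$ and $\mathbb B(x,t)$ for a Euclidean ball. Vector-valued spaces are defined coordinatewise.

**Data.** Fix $1\le k<D$, $\beta>1$ and $L\ge1$.

**Assumption 1.** The set $\mathcal M\subset\mathbb B(0,L)\subset\mathbb R^D$ is a compact $k$-dimensional submanifold. For each $y\in\mathcal M$, it coincides in $\mathbb B(y,1/L)$ with the graph $\{y+v+\varphi_y(v)\}$ of a map $\varphi_y:T_y\mathcal M\to(T_y\mathcal M)^\perp$ satisfying $\varphi_y(0)=0$, $\nabla\varphi_y(0)=0$ and $\|\varphi_y\|_{C^\beta}\le L$. The data law $\mu$ has a density $p\le L$ with respect to volume on $\mathcal M$.

Every closed $C^\beta$ submanifold qualifies for some $L$. The density may vanish and need not be continuous. The training points $Y_1,\dots,Y_N$ are i.i.d. from $\mu$, and $\mu_N$ is their empirical law. The graph representation gives, for $0<t\le t'$,

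$$
\mu(\mathbb B(x,t))\le Ct^k,\qquad \mathcal M\cap\mathbb B(x,t')\text{ is covered by }C(t'/t)^k\text{ balls of radius }t. \tag{1}
$$

**Kernels.** We allow any kernel whose reproducing kernel Hilbert space is locally a Sobolev space.

**Definition 2.** Let $K$ be a continuous positive semidefinite kernel on $\mathbb R^d$ with $K(x,x)\le1$ and Hilbert space $\mathcal H$. It has *order* $\nu>0$ if there is $C$ such that the following holds for every $R\ge2$. Each function in either of the spaces $\mathcal H$ and $H^{d/2+\nu}(\mathbb R^d)$ agrees on $\mathbb B(0,R)$ with a function in the other, whose norm is at most $R^C$ times as large.

The Matérn kernel of smoothness $\nu$ has order $\nu$. The ReLU tangent kernel has order $1/2$ (Appendix D).

**Scales and conventions.** Put

$$
s=\tfrac D2+\nu,\qquad r=\tfrac k2+\nu,\qquad h=N^{-1/k},\qquad \tau_\star=h^{-2r},\qquad \Lambda=\log N .
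$$

We assume $1<\beta\le r$; a smoother manifold is treated as $C^r$. Constants $c,C$ depend only on $k,D,\beta,L$, the kernel and the parameter $b$ below. Throughout, $N$ is sufficiently large. A quantity is *negligible* if it decays faster than every power of $N$. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^D$, and $\pi^\sigma=\pi*\mathcal N(0,\sigma^2I)$.

## 3 A Sharp Transition from Manifold Learning to Memorization

### 3.1 Diffusion setup: noise prediction by SGD

**Noise levels.** Fix $b\ge\nu+1/2$, so that $b\ge r/k$. Let

$$
\Delta=\Lambda^{-2},\qquad \sigma_0=\Lambda,\qquad \sigma_{j+1}^2=(1-\Delta)\sigma_j^2 .
$$

Let $J$ be the first index with $\sigma_J\le N^{-b}$. Then $J\le C\Lambda^3$.

**Loss.** For a law $\pi$ on $\mathcal M$, define

$$
R_j^\pi(u)=\mathbb E_{Y\sim\pi,Z}\,|u(Y+\sigma_jZ)-Z|^2,\qquad \rho_j^\pi=\inf_uR_j^\pi(u)\le D .
$$

The infimum is attained by $u(x)=\mathbb E[Z\mid Y+\sigma_jZ=x]$.

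**Training.** Let $K$ have order $\nu$ on $\mathbb R^D$. For each level $j<J$, start from $f^0=0$ and run

$$
f^{t+1}=f^t-\eta\,K(\cdot,\xi_t)\big(f^t(\xi_t)-Z_t\big),\qquad \xi_t=Y_{i_t}+\sigma_jZ_t, \tag{2}
$$

with a fresh uniform index $i_t$ and fresh noise $Z_t$ at every step. The predictor $f_j$ is the last iterate $f^T$. We assume $\eta\log(eT)\le\Lambda^{-2}$; for example, $\eta=\Lambda^{-4}$ permits every polynomial $T$. Set

$$
\tau=\eta T,\qquad \ell=\tau^{-1/(2r)} .
$$

Let $\mathcal F$ denote the data together with all training randomness.

Theorems 3 and 4 concern the first $n$ levels, where $1\le n\le J$. They also hold for a **shared model** trained on those levels. This is a single function $f$, with a kernel of order $\nu$ on $\mathbb R^{D+1}$ and $f_j=f(\cdot,\log\sigma_j)$. Each step of (2) then draws $j<n$ uniformly and uses the input $(Y_{i_t}+\sigma_jZ_t,\log\sigma_j)$.

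**Sampling.** Let $[v]$ be the projection of $v$ onto the closed ball of radius $\Lambda$ about the origin. We use the variance-exploding DDPM sampler with clipped predictions:

$$
X_0\sim\mathcal N(0,\sigma_0^2I),\qquad X_{j+1}=X_j-\Delta\sigma_j[f_j(X_j)]+\sqrt\Delta\,\sigma_{j+1}W_j . \tag{3}
$$

The $W_j$ are independent standard Gaussian vectors. The output is $\hat X=X_J$, and $\mathsf P_n$ is the law of $X_n$ given $\mathcal F$.

### 3.2 Reduction to an approximation problem

Let $C_1$ be the constant of Lemma A.1. Call $g\in H^s$ *affordable* if $\|g\|_s\le\min(\Lambda^{-C_1}\sqrt\tau,\,N^{\sqrt\Lambda})$. The second bound is automatic for the functions we use, since their norms are polynomial in $N$. For a sufficiently large constant $A$, the two phases of training are

$$
\text{(early)}\quad\Lambda^A\le\tau\le\Lambda^{-A}\tau_\star,\qquad\qquad\text{(late)}\quad\tau\ge\Lambda^A\tau_\star .
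$$

**Theorem 3 (Reduction).** *Let $g_0,\dots,g_{n-1}$ be affordable. The inequality*

$$
\mathbb E\,\mathrm{KL}(\pi^{\sigma_n}\|\mathsf P_n)\le\frac C\Lambda+\Delta\sum_{j<n}\mathbb E\big[R_j^\pi(g_j)-\rho_j^\pi\big]
$$

*holds in each of the following cases:*

- *$\pi=\mu_N$, and the $g_j$ are functions of the training set;*
- *$\pi=\mu$, the $g_j$ are deterministic, and $\tau$ is early.*

The proof is in Appendix A. The second case places no lower bound on $\sigma_n$ in terms of the sample spacing, which is what lets us work far below that spacing.

### 3.3 Which law is learned

**Key intuition: the density matters little at fine scales.** Predicting only the normal component of the noise gives loss about $k$. Knowledge of the density can improve on this. However, the total improvement over all fine scales is a difference of entropies, and it tends to zero for every bounded density. A purely geometric predictor therefore suffices at those scales.

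**Theorem 4 (Population law first, empirical law later).** *There is a constant $B_0$ such that the following holds for all sufficiently large $A$.*

*(a) If $\tau$ is early and $\sigma_{n-1}\ge\Lambda^{B_0}\ell^\beta$, then $\mathbb E\,\mathrm{KL}(\mu^{\sigma_n}\|\mathsf P_n)=o(1)$.*

*(b) If $\tau$ is late and $\sigma_{n-1}\ge\Lambda^{B_0}h\sqrt{\tau_\star/\tau}$, then $\mathbb E\,\mathrm{KL}(\mu_N^{\sigma_n}\|\mathsf P_n)\le C/\Lambda$.*

The proof is in Appendix B.

**Remark.** Take $\sigma_n\asymp h/\Lambda$. Part (a) applies at $\tau=\Lambda^{-A}\tau_\star$, and part (b) applies at $\tau=\Lambda^A\tau_\star$. The $h/\sqrt\Lambda$-neighborhood of the training set has mass $o(1)$ under $\mu^{\sigma_n}$ and mass $1-o(1)$ under $\mu_N^{\sigma_n}$. So a shared model with this noise floor also switches from generalization to memorization within a polylogarithmic factor of $\tau_\star$.

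### 3.4 From noisy laws to the phase transition

The sampler continues below the levels covered by Theorem 4, and in principle it could move onto the training points there. Our main theorem, proved in Appendix C, describes the final output.

**Theorem 5 (Sharp transition).** *Under Assumption 1, train one predictor per level by (2) and sample by (3). There are constants $B$ and $A>2B$ with the following properties as $N\to\infty$.*

*(a) **Generalization.** If $\tau$ is early, then $\hat X$ can be coupled with $Y\sim\mu$, independent of $\mathcal F$, so that with probability $1-o(1)$,*

$$
\Lambda^{-B}\tau^{-1/2}\le\operatorname{dist}(\hat X,\mathcal M)\le|\hat X-Y|\le\Lambda^B\tau^{-\beta/(2r)} .
$$

*(b) **No copying.** If $\tau$ is early, then uniformly in $\delta\in(0,1]$,*

$$
\mathbb P\Big(\min_i|\hat X-Y_i|\le\delta h\Big)\le C\delta^k+o(1).
$$

*(c) **Memorization.** If $\tau$ is late, then $\hat X$ can be coupled with a uniform index $\iota$, independent of $\mathcal F$, so that with probability $1-o(1)$,*

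$$
|\hat X-Y_\iota|\le\Lambda^B\big(h\sqrt{\tau_\star/\tau}+N^{-b}\big)=o(h).
$$

*The $o(1)$ terms are uniform over the permitted $\eta$ and $T$. They are also uniform over data laws that satisfy Assumption 1 and whose densities share a modulus of continuity.*

The bound $C\delta^k$ in (b) is the one that (1) gives for a fresh sample.

**ReLU networks.** Let $\bar x=(x,1)/\sqrt{1+|x|^2}$ and

$$
f_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^ma_i\big((\theta_i\cdot\bar x)_+-(\theta_i^0\cdot\bar x)_+\big).
$$

The $a_i$ are uniform in $\{\pm1\}^D$ and the $\theta_i^0$ are standard Gaussian, all independent. At each level, train $\theta$ from $\theta^0$ by SGD with step size $\eta$ on $\frac12|f_\theta(\xi_t)-Z_t|^2$.

**Corollary 6 (Finite width).** *Let $k\ge2$ and $m\ge(NT)^{21}$. Then Theorem 5 holds for these networks with $\nu=1/2$ and $\tau_\star=N^{1+1/k}$. In particular, on a $C^{(k+1)/2}$ manifold, the distance from the output to the manifold is $\tilde\Theta(\tau^{-1/2})$ throughout the early phase. It reaches $\tilde\Theta(N^{-1/2-1/(2k)})$ before copying begins.*

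**Optimality.** At $\tau=\Lambda^{-A}\tau_\star$, Theorem 5 gives resolution $\tilde O(N^{-\beta/k})$. The classical bump construction from manifold estimation shows that no generator can improve the exponent.

**Proposition 7 (Minimax lower bound).** *There are $L,c>0$ and a modulus of continuity with the following property. For all large $N$ and every randomized map $(Y_1,\dots,Y_N)\mapsto\hat X$, there is a law $\mu$ satisfying Assumption 1, whose density has that modulus, such that*

$$
\mathbb P\big(|\hat X-Y|>\tfrac14N^{-\beta/k}\big)\ge c
$$

*under every coupling with $Y\sim\mu$ independent of the training set.*

These two statements are proved in Appendices D and E.

## 4 Conclusion

In the kernel regime, training time acts as a bandwidth $\ell=\tau^{-1/(2r)}$. The model generates fresh samples at resolution $\ell^\beta$ until $\ell$ reaches the sample spacing. At that point its geometric accuracy is minimax optimal, and a further polylogarithmic factor of training makes it copy. No geometric constraint on the model is needed.

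**Open directions.**

1. **Feature learning.** Our networks stay close to their initialization. The training algorithm enters the proof of Theorem 5 only through Lemma A.1, and we have no substitute for that lemma outside the kernel regime.
2. **Shared models with a lower noise floor.** We cover a shared model only when it is trained on the levels allowed in Theorem 4. Training on finer levels could interfere with the coarser ones.
3. **Dimension and logarithms.** The dimensions are fixed, and both the constants and the powers of $\log N$ depend on $D$. The behavior inside the critical window remains open.

# Appendix

The constants are chosen in the order $C_1,B_0,B,A$. Generic constants $C$ do not depend on the last three. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

## A Proof of Theorem 3

### A.1 What SGD guarantees

**Lemma A.1.** *There is $C_1>0$ with the following properties. Each $f_j$ agrees on $\mathbb B(0,\Lambda^3)$ with a function $f_j^\sharp\in H^s$, and the event*

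$$
\mathcal G=\{\max_j\|f_j^\sharp\|_s\le S\},\qquad S=\Lambda^{C_1}\sqrt\tau,
$$

*has probability at least $1-\Lambda^{-5}$. For affordable $g_j$ that depend only on the training set,*

$$
\sum_{j<n}\mathbb ER_j^{\mu_N}([f_j])\le\sum_{j<n}\mathbb ER_j^{\mu_N}(g_j)+Cn\Lambda^{-2}.
$$

**Proof.** Condition on the training set and consider one run of (2). Let $\mathcal L(f)=\mathbb E|f(\xi)-Z|^2$ be its objective, and let $\Sigma=\mathbb E[K(\cdot,\xi)\otimes K(\cdot,\xi)]\preceq I$.

*Step 1: the mean iterate.* By linearity, $\bar f^t=\mathbb Ef^t$ follows gradient descent on the convex, $1$-smooth function $\mathcal L/2$. Hence $\mathcal L(\bar f^t)$ decreases from $\mathcal L(0)=D$, and for every $g\in\mathcal H$,

$$
\eta\big(\mathcal L(\bar f^{t+1})-\mathcal L(g)\big)\le\|\bar f^t-g\|_{\mathcal H}^2-\|\bar f^{t+1}-g\|_{\mathcal H}^2 .
$$

Summing over $t$ gives

$$
\mathcal L(\bar f^T)+\|\bar f^T-g\|_{\mathcal H}^2/\tau\le\mathcal L(g)+\|g\|_{\mathcal H}^2/\tau .
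$$

Taking $g=0$ shows that $\|\bar f^T\|_{\mathcal H}^2\le D\tau$.

*Step 2: fluctuations.* The difference $d^t=f^t-\bar f^t$ satisfies $d^{t+1}=(I-\eta\Sigma)d^t-\eta\zeta_t$, where the centered stochastic gradients $\zeta_t$ are martingale differences. Put $v_t=\mathbb E\langle d^t,\Sigma d^t\rangle$. Then

$$
\mathbb E\|\zeta_t\|_{\mathcal H}^2\le\mathbb E\mathcal L(f^t)=\mathcal L(\bar f^t)+v_t\le D+v_t .
$$

Since $x(1-\eta x)^{2i}\le1/(\eta(i+1))$ on $[0,1]$, orthogonality of the increments gives $v_t\le\eta\sum_{i<t}(D+v_i)/(t-i)$. By induction, $v_t\le2D\eta\log(eT)\le D$. Also $\mathbb E\|d^T\|_{\mathcal H}^2\le2D\eta^2T\le D\tau$. Therefore

$$
\mathbb E\|f^T\|_{\mathcal H}^2\le2D\tau,\qquad \mathbb E\mathcal L(f^T)\le\mathcal L(g)+\|g\|_{\mathcal H}^2/\tau+2D\Lambda^{-2}. \tag{4}
$$

*Step 3: Sobolev norms.* Definition 2 lets us pass between $\mathcal H$ and $H^s$ on $\mathbb B(0,\Lambda^3)$, at the cost of a factor $\Lambda^C$.

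For the shared model we also use the trace theorem: restriction to a hyperplane maps $H^{s+1/2}(\mathbb R^{D+1})$ boundedly onto $H^s(\mathbb R^D)$ and has a bounded right inverse. This gives $\|f_j^\sharp\|_s\le\Lambda^C\|f\|_{\mathcal H}$. Conversely, the numbers $\log\sigma_j$ are $O(\Lambda)$ and are separated by $\Delta/2$. Extend each $g_j$ off its hyperplane, cut it off at distance $\Delta/4$, and sum. This produces one $g\in\mathcal H$ whose slices agree with the $g_j$ on $\mathbb B(0,\Lambda^3)$, with $\|g\|_{\mathcal H}\le\Lambda^C\max_j\|g_j\|_s$.

For large $C_1$, the bound on $\mathbb P(\mathcal G)$ now follows from (4), Markov's inequality and a union bound. Affordability gives $\|g\|_{\mathcal H}^2/\tau\le\Lambda^{-2}$ in (4).

If $|Z|\le\Lambda$, the noisy input lies in $\mathbb B(0,\Lambda^3)$, and clipping can only reduce the loss. The event $|Z|>\Lambda$ has probability at most $Ce^{-\Lambda^2/4}$. Its contribution is negligible, because the comparison functions and the clipped predictors are bounded by $\Lambda^CN^{\sqrt\Lambda}$. ∎

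### A.2 A finite dictionary

For a dyadic number $w\le1$, partition $\mathbb R^D$ into dyadic cubes of side $w$. Let $Q(y)$ be the cube containing $y$, and let $3Q$ be the concentric cube of side $3w$.

**Lemma A.2.** *For $u\in H^s$ there are polynomial maps $P_Q$ of degree less than $s$ such that, with $e_Q=\sup_{3Q}|u-P_Q|$ and $Y\sim\mu$,*

$$
\sum_Qe_Q^2\le Cw^{2\nu}\|u\|_s^2,\qquad \mathbb Ee_{Q(Y)}^2\le Cw^{2r}\|u\|_s^2,\qquad \mathbb E\sup_{3Q(Y)}|\nabla P_{Q(Y)}|^2\le C\|u\|_s^2 .
$$

**Proof.** Let $P_Q$ be the $L^2(3Q)$ projection of $u$ onto these polynomials. The Bramble–Hilbert lemma, which holds for real $s$ (Dupont and Scott, 1980), together with Sobolev embedding and scaling gives

$$
e_Q\le Cw^{s-D/2}|u|_{H^s(3Q)},
$$

where $|\cdot|_{H^s}$ is the top-order seminorm. The sets $3Q$ have bounded overlap, which proves the first bound. The second follows from $\mu(Q)\le Cw^k$.

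For the third, let $Q_i$ be the cube of side $2^{-i}$ containing $Y$. Then $3Q_i\subset3Q_{i-1}$. Equivalence of norms on polynomials gives

$$
\sup_{3Q_i}|\nabla(P_{Q_i}-P_{Q_{i-1}})|\le C2^i(e_{Q_i}+e_{Q_{i-1}}).
$$

The right side has $L^2(\mu)$ norm at most $C2^{-i(r-1)}\|u\|_s$, which is summable because $r>1$. Finally, $\sup_{3Q_0}|\nabla P_{Q_0}|\le C\|u\|_s$. ∎

From now on, when $\tau$ is early, $w$ denotes the largest dyadic number with $w^rS\le\Lambda^{-5}$. Then $w\ge\Lambda^{-C}\ell$, while $\ell/h\ge\Lambda^{A/(2r)}$. For large $A$ we obtain

$$
w^rS\le\Lambda^{-5},\qquad h\le\Lambda^{-20}w,\qquad Nw^k\ge\Lambda^{20}. \tag{5}
$$

At most $Cw^{-k}$ cubes meet $\mathcal M$. For each of them, fix a $1/N$-net in $L^\infty(3Q)$ of the polynomial maps of degree less than $s$ that are bounded by $CS$ on $3Q$. Since $S\le N^C$, each net needs at most $N^C$ elements. Let $\mathcal D$ be the product of these nets. This dictionary is deterministic, and

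$$
\log|\mathcal D|\le C\Lambda w^{-k}. \tag{6}
$$

Every $u$ with $\|u\|_s\le S$ has a *representative* $(\tilde P_Q)\in\mathcal D$ with $\sup_{3Q}|u-\tilde P_Q|\le e_Q+1/N$ for each of these cubes.

### A.3 No overfitting at any noise level

**Lemma A.3.** *If $\tau$ is early, then $\mathbb E\big[R_j^\mu([f_j])-R_j^{\mu_N}([f_j])\big]\le C\Lambda^{-2}$ for every trained level $j$.*

**Proof.** For $|z|\le\Lambda$, define

$$
\Gamma(z)=\sup_{\|u\|_s\le S}\int|[u(y)]-z|^2\,(\mu-\mu_N)(dy)\ \ge0 .
$$

The map $v\mapsto|[v]-z|^2$ is bounded by $4\Lambda^2$ and is $4\Lambda$-Lipschitz. By (5) and Chernoff's bound, $\mu_N(Q)\le Cw^k$ for all $Q$, except with negligible probability.

On this event, replace $u(y)$ by its representative $\tilde P_{Q(y)}(y)$. By Cauchy–Schwarz and Lemma A.2, this changes the integral against either measure by at most $C\Lambda(w^rS+1/N)$. Hoeffding's maximal inequality over $\mathcal D$ then gives

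$$
\mathbb E\Gamma(z)\le C\Lambda^{-4}+C\Lambda^2\sqrt{\log|\mathcal D|/N}\le C\Lambda^{-4}.
$$

On $\mathcal G$, the translate $u=f_j^\sharp(\cdot+\sigma_jz)$ has norm at most $S$, and it agrees with $f_j(\cdot+\sigma_jz)$ on $\mathcal M$. The difference of the two risks is therefore at most $\mathbb E_Z[\Gamma(Z);|Z|\le\Lambda]$ plus a negligible term. The complement of $\mathcal G$ contributes at most $C\Lambda^2\cdot\Lambda^{-5}$. ∎

### A.4 The sampler

For $Y\sim\pi$, let $I_\pi(\sigma)$ be the mutual information between $Y$ and $Y+\sigma Z$.

**Lemma A.4.** *For every law $\pi$ on $\mathcal M$, all $n_0\le n\le J$ and all fixed predictors,*

$$
\Big|I_\pi(\sigma_n)-I_\pi(\sigma_{n_0})-\frac\Delta2\sum_{n_0\le j<n}\rho_j^\pi\Big|\le\frac C\Lambda, \tag{7}
$$

$$
\mathrm{KL}(\pi^{\sigma_n}\|\mathsf P_n)\le\frac C\Lambda+\Delta\sum_{j<n}\big(R_j^\pi([f_j])-\rho_j^\pi\big). \tag{8}
$$

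**Proof.** The I-MMSE identity states that the derivative of $I_\pi$ with respect to $\sigma^{-2}$ is half the minimum mean squared error of estimating $Y$ from $Y+\sigma Z$. This error is nondecreasing in $\sigma$ and equals $\sigma_j^2\rho_j^\pi$ at $\sigma_j$. Hence

$$
\frac\Delta2\rho_{j+1}^\pi\le I_\pi(\sigma_{j+1})-I_\pi(\sigma_j)\le\frac\Delta{2(1-\Delta)}\rho_j^\pi .
$$

Summing proves (7), because $\rho_j^\pi\le D$ and $\Delta+J\Delta^2\le C/\Lambda$.

For (8), construct $X'_n,\dots,X'_0$ by successively adding independent Gaussian noise to $Y$, so that $X'_j=Y+\sigma_jZ_j$ with each $Z_j$ standard Gaussian. Given $Y,X'_0,\dots,X'_j$, the point $X'_{j+1}$ is Gaussian with mean $X'_j-\Delta\sigma_jZ_j$ and covariance $\Delta\sigma_{j+1}^2I$.

Compare the law of this path, given $Y$, with the law of the path (3). By the chain rule, the divergence averaged over $Y$ is

$$
\frac{\mathbb E|Y|^2}{2\sigma_0^2}+\frac\Delta{2(1-\Delta)}\sum_{j<n}R_j^\pi([f_j]).
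$$

Removing the conditioning on $Y$ lowers the divergence by exactly $I(Y;X'_0,\dots,X'_n)=I_\pi(\sigma_n)$. Now apply (7) with $n_0=0$, and use data processing to pass to the last coordinate. ∎

**Proof of Theorem 3.** For $\pi=\mu_N$, combine (8) with Lemma A.1 and $\Delta J\le C\Lambda$. For $\pi=\mu$, use Lemma A.3 as well, together with $\mathbb ER_j^{\mu_N}(g_j)=R_j^\mu(g_j)$ for deterministic $g_j$. ∎

## B Proof of Theorem 4

We use one scaling estimate repeatedly. Suppose that $u$ is smooth, is supported in a set of volume $V$, and satisfies $|\nabla^iu|\le at^{-i}$ for $0\le i\le\lceil s\rceil$, where $t\le1$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives

$$
\|u\|_s\le Ca\sqrt V\,t^{-s}. \tag{9}
$$

If the support lies within $2t$ of $\mathcal M$, then $V\le Ct^{D-k}$ by (1), and the bound becomes $Cat^{-r}$.

### B.1 The exact predictor at coarse scales

**Lemma B.1.** *For every law $\pi$ on $\mathcal M$ and every $j$, there is $g$ with $\|g\|_s\le\Lambda^C\sigma_j^{-r}$ such that $R_j^\pi(g)-\rho_j^\pi$ is negligible, uniformly in $\pi$ and $j$.*

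**Proof.** Write $\sigma=\sigma_j$ and $\Phi(x)=\int e^{-|x-y|^2/(2\sigma^2)}\pi(dy)$. The optimal predictor is $-\sigma\nabla\log\Phi$. Take

$$
g=-\chi(-\Lambda^{-2}\log\Phi)\,\sigma\nabla\log\Phi .
$$

On the support of $g$ we have $\Phi\ge e^{-2\Lambda^2}$. The support therefore lies within $2\Lambda\sigma$ of $\mathcal M$ and has volume at most $\Lambda^C\sigma^{D-k}$.

For $x$ in the support, the posterior probability that $|x-Y|>t\sigma$ is at most $e^{2\Lambda^2-t^2/2}$. So the $i$-th posterior moment of $|x-Y|/\sigma$ is $O(\Lambda^i)$. Differentiating under the integral gives $|\nabla^i\Phi|/\Phi\le C(\Lambda/\sigma)^i$, and hence $|\nabla^ig|\le C\Lambda(\Lambda/\sigma)^i$. The norm bound follows from (9) with $t=\sigma/\Lambda$.

By Jensen's inequality, the excess risk is at most $\mathbb E[|Z|^2;\Phi(Y+\sigma Z)<e^{-\Lambda^2}]$. Since $Y+\sigma Z$ has density $(2\pi\sigma^2)^{-D/2}\Phi$, this event has probability at most

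$$
\mathbb P(|Z|>\Lambda)+C\Lambda^{3D}\sigma^{-D}e^{-\Lambda^2}.
$$

This is negligible, and Cauchy–Schwarz finishes the proof. ∎

### B.2 A geometric predictor at fine scales

Let $\Pi_y^\perp$ be the orthogonal projection onto the normal space at $y$, and put $\gamma=\min(\beta,2)$. The next lemma needs only $\beta$ derivatives of the manifold, although $s$ may be much larger than $\beta$.

**Lemma B.2.** *For $0<\ell\le1$ there is $G\in H^s$ with $\|G\|_s\le C\log(e/\ell)\,\ell^{\beta-r}$ and*

$$
|G(y+v)-\Pi_y^\perp v|\le C(\ell^\beta+|v|^\gamma)\qquad\text{for all }y\in\mathcal M,\ v\in\mathbb R^D .
$$

**Proof.** *Step 1: a defining function.* Choose boundedly many points $y_a\in\mathcal M$ and smooth functions $\psi_a$, compactly supported in $\mathbb B(y_a,1/L)$ and with bounded derivatives, such that $\sum_a\psi_a^2=1$ on $\mathcal M$. In tangent and normal coordinates $x=y_a+v+v'$, define

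$$
F_a(x)=v'-\varphi_{y_a}(v),\qquad \Psi_a=\nabla F_a^\top(\nabla F_a\nabla F_a^\top)^{-1}.
$$

Here $\nabla F_a\nabla F_a^\top\succeq I$. Let $F$ be the column with blocks $\psi_aF_a$, and let $\Psi$ be the row with blocks $\psi_a\Psi_a$.

Both are compactly supported, with $\|F\|_{C^\beta}+\|\Psi\|_{C^{\beta-1}}\le C$. On $\mathcal M$ we have $F=0$ and $\Psi\nabla F=\Pi^\perp$. Taylor's formula gives

$$
|(\Psi F)(y+v)-\Pi_y^\perp v|\le C|v|^\gamma . \tag{10}
$$

*Step 2: smoothing.* Let $F^{(i)}$ and $\Psi^{(i)}$ be the convolutions of $F$ and $\Psi$, at scale $2^{-i}$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. The usual mollification estimates give $|F^{(i)}-F|\le C2^{-i\beta}$ and $|\Psi^{(i)}-\Psi|\le C2^{-i(\beta-1)}$. For $0\le q\le\lceil s\rceil$ they also give

$$
|\nabla^q(F^{(i)}-F^{(i-1)})|\le C2^{i(q-\beta)},\quad |\nabla^q(\Psi^{(i)}-\Psi^{(i-1)})|\le C2^{i(q-\beta+1)},\quad |\nabla^q\Psi^{(i)}|\le C2^{iq}.
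$$

Because $F$ is Lipschitz and vanishes on $\mathcal M$, we have $|\nabla^qF^{(i)}|\le C2^{i(q-1)}$ within $2^{1-i}$ of $\mathcal M$, including for $q=0$. In this neighborhood, $U_i=\Psi^{(i)}F^{(i)}$ therefore satisfies

$$
|U_i-\Psi F|\le C2^{-i\beta},\qquad |\nabla^q(U_i-U_{i-1})|\le C2^{i(q-\beta)}. \tag{11}
$$

*Step 3: gluing the scales.* Choose smooth $\chi_i$ with values in $[0,1]$ that equal $1$ within $2^{-i}$ of $\mathcal M$, vanish beyond distance $2^{1-i}$, and satisfy $|\nabla^q\chi_i|\le C2^{iq}$. With $i_*=\lceil\log_2(1/\ell)\rceil$, set

$$
G=U_0+\sum_{i=1}^{i_*}\chi_i(U_i-U_{i-1}).
$$

We have $\|U_0\|_s\le C$. By (9) and (11), the $i$-th summand has norm at most $C2^{i(r-\beta)}$. Since $\beta\le r$, the norm bound follows.

Let $x=y+v$ and $d=\operatorname{dist}(x,\mathcal M)\le|v|$. If $d>1$, the pointwise claim follows from the boundedness of $G$. Otherwise, let $i\le i_*$ be the largest index with $d\le2^{-i}$. At $x$, the sum telescopes to $U_i+\chi_{i+1}(U_{i+1}-U_i)$, where the last term is absent if $i=i_*$. By (11),

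$$
|G(x)-(\Psi F)(x)|\le C2^{-i\beta}\le C(\ell^\beta+d^\gamma).
$$

Combine this with (10). ∎

### B.3 The information in the fine scales

**Lemma B.3.** *As $\sigma\to0$, the quantity $I_\mu(\sigma)+k\log\sigma$ converges to a finite limit. The convergence is uniform over laws that satisfy Assumption 1 and whose densities share a modulus of continuity.*

**Proof.** Define $\Phi$ as in Lemma B.1 with $\pi=\mu$, and put $V_\sigma=\sigma^{-k}\Phi(Y+\sigma Z)$. The definition of mutual information gives

$$
I_\mu(\sigma)+k\log\sigma=-D/2-\mathbb E\log V_\sigma .
$$

Write the integral $\Phi$ in the graph chart at $Y$, and rescale the tangent variable by $\sigma$. The part outside the chart vanishes in the limit. The rescaled graph converges locally uniformly to the tangent plane, its Jacobian tends to $1$, and the integrand has a Gaussian majorant. At every Lebesgue point $Y$ of $p$, and hence almost surely,

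$$
V_\sigma\to V_0=(2\pi)^{k/2}p(Y)\,e^{-|\Pi_Y^\perp Z|^2/2}>0 .
$$

By (1),

$$
e^{-(|Z|+1)^2/2}\,\sigma^{-k}\mu(\mathbb B(Y,\sigma))\le V_\sigma\le C .
$$

Partitioning $\mathcal M$ into $C\sigma^{-k}$ sets of diameter less than $\sigma$ shows that $\mathbb P(\mu(\mathbb B(Y,\sigma))\le t\sigma^k)\le Ct$. Thus $\log V_\sigma$ is bounded in $L^2$, and its expectation converges.

Under a common modulus of continuity, $V_\sigma-V_0\to0$ uniformly in the law, in $Y$, and in $Z$ on bounded sets. Since $\mathbb P(p(Y)\le t)\le Ct$, the logarithms converge in probability uniformly. The $L^2$ bound is uniform too, which proves the last claim. ∎

### B.4 Completing the proof

**Part (a).** Let $n_0$ be the first index with $\sigma_{n_0}\le\sqrt\ell$. For $j<\min(n_0,n)$, take $g_j$ from Lemma B.1 with $\pi=\mu$. Its norm is at most $\Lambda^C\tau^{1/4}$, so it is affordable for large $A$. If $n\le n_0$, Theorem 3 finishes the proof.

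For $n_0\le j<n$, take $g_j=G/\sigma_j$ with $G$ from Lemma B.2. Since $\sigma_j\ge\Lambda^{B_0}\ell^\beta$ and $\ell^{-r}=\sqrt\tau$, its norm is at most $C\Lambda^{1-B_0}\sqrt\tau$. It is therefore affordable for large $B_0$. Moreover,

$$
|g_j(Y+\sigma_jZ)-\Pi_Y^\perp Z|\le C\big(\Lambda^{-B_0}+\ell^{(\gamma-1)/2}|Z|^\gamma\big).
$$

The tangent component of $Z$ has mean squared norm $k$. Hence $R_j^\mu(g_j)\le k+C\Lambda^{-2}$ for large $B_0$ and $A$.

Now use Theorem 3, (7), and the relation $\Delta(n-n_0)=2\log(\sigma_{n_0}/\sigma_n)+O(1/\Lambda)$. They give

$$
\mathbb E\,\mathrm{KL}(\mu^{\sigma_n}\|\mathsf P_n)\le\frac C\Lambda+2\big(I_\mu(\sigma_{n_0})+k\log\sigma_{n_0}\big)-2\big(I_\mu(\sigma_n)+k\log\sigma_n\big).
$$

Both noise levels are at most $\sqrt\ell\le\Lambda^{-A/(4r)}$. By Lemma B.3, the right side tends to zero. This is the only term in the paper whose rate depends on the regularity of $p$.

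**Part (b).** If $\sigma_j\ge h\Lambda^{-3}$, take $g_j$ from Lemma B.1 with $\pi=\mu_N$. Its norm is at most $\Lambda^C\sqrt{\tau_\star}$, so it is affordable for large $A$.

If $\sigma_j<h\Lambda^{-3}$, put $t=h\Lambda^{-2}$. Call $Y_i$ *isolated* if no other training point lies within $4t$ of it. By (1), the expected fraction of points that are not isolated is at most $CNt^k\le C\Lambda^{-2}$. Define

$$
g_j(x)=\sum_{Y_i\text{ isolated}}\frac{x-Y_i}{\sigma_j}\,\chi\Big(\frac{|x-Y_i|}t\Big).
$$

The summands have disjoint supports. By (9) and the identity $Nh^{-2\nu}=\tau_\star$,

$$
\|g_j\|_s\le C\frac t{\sigma_j}\sqrt N\,t^{-\nu}\le\Lambda^C\frac h{\sigma_j}\sqrt{\tau_\star}\le\Lambda^{C-B_0}\sqrt\tau .
$$

So $g_j$ is affordable for large $B_0$.

When $|Z|\le\Lambda$, the value $g_j(Y_i+\sigma_jZ)$ equals $Z$ if $Y_i$ is isolated and equals $0$ otherwise. Hence $\mathbb ER_j^{\mu_N}(g_j)\le C\Lambda^{-2}$, and Theorem 3 gives the claim. ∎

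## C Proof of Theorem 5

We have $\sum_{j\ge i}\sigma_j\le2\sigma_i/\Delta$, and $\max_j|W_j|\le\Lambda$ except with negligible probability. On that event, any chain of the form (3), whatever its predictors, satisfies

$$
|X_j-X_i|\le4\Lambda^2\sigma_i\qquad(i\le j\le J). \tag{12}
$$

Set $B=\max(B_0+3,\,C_1+9)$.

### C.1 The two couplings

Let $\tau$ be early, and let $n$ be the first index with $\sigma_n\le\Lambda^{B_0}\ell^\beta$. Then $n\le J$, because $\ell^\beta\ge\tau^{-1/2}\ge N^{-b}$.

Conditionally on $\mathcal F$, draw $(Y,Z)\sim\mu\otimes\mathcal N(0,I)$ and couple $X_n$ maximally with $Y+\sigma_nZ$. Continue the sampler with independent noise. The conditional law of $Y$ is $\mu$, so $Y$ is independent of $\mathcal F$.

By Theorem 4(a) and Pinsker's inequality, $X_n=Y+\sigma_nZ$ with probability $1-o(1)$. Together with (12), this shows that with probability $1-o(1)$,

$$
|X_j-Y|\le\varepsilon:=5\Lambda^{B_0+2}\ell^\beta\qquad(n\le j\le J). \tag{13}
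$$

This is the upper bound in (a). Since $\beta>1$, $w\ge\Lambda^{-C}\ell$ and $\ell\le\Lambda^{-A/(2r)}$, a large $A$ also ensures that

$$
\varepsilon\le\Lambda^{-20}w . \tag{14}
$$

In particular, on the event (13) the chain stays in $3Q(Y)$ from step $n$ onward.

If $\tau$ is late, let $n$ instead be the first index with $\sigma_n\le\max(\sigma_J,\Lambda^{B_0}h\sqrt{\tau_\star/\tau})$. The same argument, using Theorem 4(b), proves (c). The resulting bound is $o(h)$ because $A>2B$ and $N^{-b}\le h^r$ with $r>1$.

For the rest of this appendix, $\tau$ is early and $n$ is as in (13). Let $P_j$ and $e_j$ be the polynomial and the error of Lemma A.2 for $f_j^\sharp$ on $3Q(Y)$. On $\mathcal G$, that lemma and (5) give

$$
\mathbb E[e_j^2\mid\mathcal F]\le C\Lambda^{-10},\qquad \mathbb E\Big[\sup_{3Q(Y)}|\nabla P_j|^2\,\Big|\,\mathcal F\Big]\le CS^2 . \tag{15}
$$

### C.2 The lower bound in (a)

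By (15), Markov's inequality and $J\le C\Lambda^3$, the following holds with probability $1-O(1/\Lambda)$: for every $j$, we have $e_j\le\Lambda^{-2}$, and $|\nabla P_j|\le\Lambda^2S$ on $3Q(Y)$.

Let $i$ be the first index with $\sigma_i\le\Lambda^{-6}/S$. Then $i\ge n$. For large $A$ we also have $\sigma_J\le\sigma_i/2$, because $S\le\Lambda^{C_1-A/2}N^b$. By (12)–(14), with probability $1-o(1)$, for all $i\le j<J$,

$$
|f_j(X_j)-f_j(X_i)|\le2\Lambda^{-2}+\Lambda^2S\cdot4\Lambda^2\sigma_i\le6\Lambda^{-2}.
$$

On this event, $\hat X$ lies within $12\Lambda^{-2}\sigma_i$ of

$$
X'=X_i-\sum_{j=i}^{J-1}\Delta\sigma_j[f_j(X_i)]+\sum_{j=i}^{J-1}\sqrt\Delta\,\sigma_{j+1}W_j .
$$

Given $\mathcal F$ and $X_i$, the point $X'$ is an isotropic Gaussian with coordinate variance $(1-\Delta)(\sigma_i^2-\sigma_J^2)\asymp\sigma_i^2$. Applying (1) on shells around its mean gives

$$
\mathbb P\big(\operatorname{dist}(X',\mathcal M)\le t\big)\le C(t/\sigma_i)^{D-k}\qquad(t\le\sigma_i).
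$$

Take $t=13\Lambda^{-2}\sigma_i$. We conclude that $\operatorname{dist}(\hat X,\mathcal M)\ge\Lambda^{-2}\sigma_i\ge\Lambda^{-B}\tau^{-1/2}$ with probability $1-o(1)$.

### C.3 No copying

*Step 1: a deterministic family of samplers.* For $\mathbf P=(\tilde P_{j,Q})\in\mathcal D^{J-n}$, define an auxiliary chain as follows. Draw $(Y,Z)\sim\mu\otimes\mathcal N(0,I)$, start at $\tilde X_n=Y+\sigma_nZ$, and run (3) with $\tilde P_{j,Q(Y)}$ in place of $f_j$. Put

$$
\lambda_{\mathbf P}(E)=\mathbb P\big(\tilde X_J\in E,\ |\tilde X_J-Y|\le\varepsilon\big).
$$

By (12), the mass omitted here is negligible. The measures $\lambda_{\mathbf P}$ do not depend on the training set.

*Step 2: none of them copies.* For fixed $\mathbf P$, the variables $\zeta_i=\lambda_{\mathbf P}(\mathbb B(Y_i,\delta h))$ are i.i.d. By (1) and Fubini's theorem,

$$
0\le\zeta_i\le\kappa:=C(\varepsilon+h)^k,\qquad \mathbb E\zeta_i\le C\delta^k/N .
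$$

Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\sum_i\zeta_i/\kappa)\le\exp(C\delta^k/\kappa)$. Sum over $\mathbf P$ and apply Jensen's inequality. Using (5), (6) and (14),

$$
\mathbb E\max_{\mathbf P}\sum_i\lambda_{\mathbf P}(\mathbb B(Y_i,\delta h))\le C\delta^k+\kappa J\log|\mathcal D|\le C\delta^k+C\Lambda^4\Big(\frac{\varepsilon+h}w\Big)^k=C\delta^k+o(1). \tag{16}
$$

*Step 3: the trained sampler is close to one of them.* On $\mathcal G$, let $\mathbf P$ consist of the representatives of the $f_j^\sharp$. By Section C.1, the true and auxiliary chains agree at step $n$ with probability $1-o(1)$. Couple their later transitions maximally.

While the two chains agree and lie in $3Q(Y)$, their Gaussian transitions have the same covariance, and their means differ by at most $\Delta\sigma_j(e_j+1/N)$. They therefore separate at step $j$ with probability at most $\sqrt\Delta\,(e_j+1/N)$. By (15), these probabilities sum in expectation to at most $CJ\sqrt\Delta\,\Lambda^{-5}=o(1)$. The auxiliary chain leaves $3Q(Y)$ with negligible probability, by (12) and (14).

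Hence, given $\mathcal F$, the law of $\hat X$ differs from $\lambda_{\mathbf P}$ by $o(1)$ in expected total variation. Part (b) follows from (16). ∎

## D Proof of Corollary 6

**The kernel has order $1/2$.** The limiting tangent kernel is $K(x,x')I_D$, where

$$
K(x,x')=\frac{u(\pi-\arccos u)}{2\pi},\qquad u=\bar x\cdot\bar x' .
$$

On the sphere $\mathbb S^D$, the kernel $\pi-\arccos u$ has the following eigenvalues on spherical harmonics of degree $i$: positive for $i=0$, of exact order $i^{-D-1}$ for odd $i$, and zero for even $i\ge2$ (Bach, 2017, Appendix D; Bietti and Mairal, 2019).

By the recurrence for Gegenbauer polynomials, multiplication by $u$ replaces the $i$-th eigenvalue by a convex combination of those of degrees $i-1$ and $i+1$. So the eigenvalues of $K$ are of exact order $(1+i)^{-D-1}$ for even $i$, and they vanish for odd $i\ge3$. Its Hilbert space therefore embeds in $H^{(D+1)/2}(\mathbb S^D)$ and contains the even functions of that space, with an equivalent norm.

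The map $x\mapsto\bar x$ sends $\mathbb B(0,2R)$ diffeomorphically into an open hemisphere. Its derivatives, and those of its inverse, are bounded polynomially in $R$. Multiplying by a cutoff, changing variables and extending evenly now verifies Definition 2 with $\nu=1/2$.

**The network follows (2).** Drive both recursions with the same samples. Put $\Omega=NT$ and $q=m^{-1/4}$. With probability $1-o(1)$, the following statements hold at every level.

- $|Z_t|\le\Omega$ for all $t<T$.
- For all $x$, at most $2qm$ neurons satisfy $|\theta_i^0\cdot\bar x|\le q$.
- For all $x,x'$, the matrix $m^{-1}\sum_ia_ia_i^\top\mathbf 1\{\theta_i^0\cdot\bar x>0,\ \theta_i^0\cdot\bar x'>0\}\,\bar x\cdot\bar x'$ is within $q$ of $K(x,x')I_D$.

The first follows from Markov's inequality. The other two are uniform laws of large numbers over classes of bounded VC dimension, and they fail with probability at most $Ce^{-c\sqrt m}$ per level.

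The linear part of (2) is nonexpansive on $\mathcal H$, so $\sup|f^t|\le\Omega^2$. Suppose inductively that the network has stayed within $1$ of the kernel iterate, in supremum norm, up to step $t$. Its residuals are then at most $3\Omega^2$. Each weight moves by at most $C\Omega^2/\sqrt m$ per step, and hence by at most $q$ in total.

A neuron that starts with margin greater than $q$ at both $x$ and $\xi_t$ keeps both activation states. At most $4qm$ neurons fail this condition. Consequently,

$$
f_{\theta^{t+1}}=f_{\theta^t}-\eta K(\cdot,\xi_t)\big(f_{\theta^t}(\xi_t)-Z_t\big)+E_t,\qquad \sup|E_t|\le Cq\Omega^2 .
$$

Write $f_{\theta^t}-f^t=\sum_{i<t}E_i+u_t$. Then $u_0=0$ and

$$
u_{t+1}=u_t-\eta K(\cdot,\xi_t)\Big(u_t(\xi_t)+\sum_{i<t}E_i(\xi_t)\Big).
$$

Thus $u_t\in\mathcal H$ and $\|u_{t+1}\|_{\mathcal H}\le\|u_t\|_{\mathcal H}+CTq\Omega^2$. It follows that

$$
\sup|f_{\theta^{t+1}}-f^{t+1}|\le Cq\Omega^4\le1/N,
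$$

which closes the induction.

Include the initial weights in $\mathcal F$. On the event above, comparing Gaussian transitions as in Section C.3 shows that the conditional laws of the two outputs are within $J/N$ in total variation. Every conclusion of Theorem 5 therefore transfers. Finally, $k\ge2$ ensures that $r=(k+1)/2>1$. ∎

## E Proof of Proposition 7

On the unit sphere $\mathbb S^k\subset\mathbb R^D$, choose at least $cN$ points $u_a$ that are $5h$-separated. For signs $\omega_a\in\{\pm1\}$, define

$$
\varrho_\omega(u)=1+h^\beta\sum_a\omega_a\,\chi(|u-u_a|/h).
$$

Let $\mu_\omega$ be the law of $\varrho_\omega(U)U$, where $U$ is uniform on the sphere.

The functions $\varrho_\omega$ are uniformly bounded in $C^\beta$ and tend to $1$ in $C^1$. By the inverse function theorem, the supports $\mathcal M_\omega$ satisfy Assumption 1 with a common $L$. The densities are a fixed multiple of $\varrho_\omega^{1-k}(\varrho_\omega^2+|\nabla\varrho_\omega|^2)^{-1/2}$, so they are uniformly bounded and uniformly Hölder.

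Draw $\omega$ uniformly. Call $a$ *empty* if no training direction lies within $2h$ of $u_a$. Each $a$ is empty with probability at least $(1-C/N)^N$. Hence, with probability at least some $c_0>0$, the direction of the fresh point $Y$ lies within $h/2$ of $u_a$ for an empty $a$.

Let $E_\pm$ be the event that, for some empty $a$, the output $\hat X$ is within $h^\beta/4$ of

$$
\{(1\pm\omega_ah^\beta)u:\ u\in\mathbb S^k,\ |u-u_a|\le h/2\}.
$$

Flipping the signs of all empty indices leaves the training set unchanged and exchanges the two events. Thus $\mathbb P(E_+)=\mathbb P(E_-)$.

Fix a coupling for each $\omega$, and let $E=\{|\hat X-Y|>h^\beta/4\}$. Then $\mathbb P(E_+)\ge c_0-\mathbb P(E)$.

We claim that $E_-\subset E$. Suppose that a point of $\mathcal M_\omega$ were within $h^\beta/2$ of the flipped patch with index $a$. Since $h^\beta=o(h)$, its direction would lie within $h$ of $u_a$. Its norm would then be $1+\omega_ah^\beta$, which differs by $2h^\beta$ from the norm of every point of that patch. This is a contradiction, so the claim holds.

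Therefore $\mathbb P(E)\ge\mathbb P(E_-)\ge c_0-\mathbb P(E)$, and so $\mathbb P(E)\ge c_0/2$. The couplings were arbitrary, so for some $\omega$ the same bound holds under every coupling. ∎
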